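# Short Proofs of the Expressivity Theorems for Interleaved Head Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Interleaved Head Attention (IHA) extends multi-head attention (MHA) by giving each of its $H$ heads $P$ pseudo-heads. Duvvuri et al. state that IHA strictly generalizes MHA at a cost of $4H^2P$ parameters, and that it computes a polynomial filter bank of order $k$ with $\lceil\sqrt k\rceil$ heads where MHA needs $k$. We give short, self-contained proofs of both results. Inclusion and strictness follow, for all $P$ at once, from evaluating one formula at two values of a scalar. The MHA lower bounds on heads and on parameters both follow from the constant and linear terms of one output column. These arguments also repair gaps in the original proofs and give the exact minimum size of MHA on the filter task.

## 1 Introduction

An MHA head assigns one query, one key and one value to each token [2]. An IHA head assigns $P$ of each, formed by mixing the projections of all heads [1]. The main theoretical claim of [1] is that this makes the layer more expressive. Its qualitative form is the *superset property* (Theorem 2 there). Its quantitative form is a separation on *polynomial filters* (Theorem 3, with the lower bound of Theorem 1). We prove both.

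The original proof of the superset property uses one construction for inclusion, a second for strictness at $P=2$, and a reduction from larger $P$. The last two steps do not work as written (Appendix A). We instead multiply all pseudo-heads but one by a scalar $\lambda$. At $\lambda=1$ the layer is MHA, and at $\lambda=0$ it has a gate that MHA cannot reproduce.

The original filter lower bound uses a rank argument for fewer than $k$ heads. For more than $k$ heads it uses a Kronecker-product argument, split into cases by head width and repeated head by head. We replace both by one observation: a head that outputs a column of $A^iX$, with $i\ge1$, has a multiple of $A^i$ as its score matrix at $X=0$.

> **Main Contributions.**
>
> 1. **Superset property.** One formula proves inclusion for $P\ge1$ and strictness for $P\ge2$, with or without a causal mask.
> 2. **Polynomial filters.** One coefficient comparison proves both MHA lower bounds, allowing scores that depend on the input.
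> 3. **Exact size.** The MHA parameter count in [1] is optimal when heads share a query/key width. When widths may differ, the optimum is smaller by exactly $2(N+d)(N-d)$.

## 2 Related Work

The closest work is [1], and we know of no other proof of its theorems. We reuse three of its ideas: duplicating a head to recover MHA, testing linearity on repeated tokens, and the explicit upper-bound constructions. Its factorization of matrix powers is the baby-step/giant-step device of Paterson and Stockmeyer [3], and the use of one head per shift appears in Cordonnier et al. [4]. Our strictness example uses the known fact that a zero key with a zero value adds a constant to the softmax denominator (Miller [5], Xiao et al. [6]). Such an attention sink acts as a sigmoid gate; see, for example, [7, Appendix I]. Studying linear attention through its polynomial coefficients is also an established approach [8, 9]. Recent head lower bounds for Boolean functions [10, 11] concern different tasks. No result of these papers is assumed below.

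## 3 Background

**Notation.** We write $[n]=\{1,\dots,n\}$, and $e_a$ for a standard basis vector. Horizontal and vertical concatenation are $[A,B]$ and $[A;B]$. A *scalar matrix* is a multiple of $I$.

### 3.1 Multi-Head Attention and Polynomial Filters

**Definition 1 (MHA).** Let $X\in\mathbb R^{N\times D}$ and $d=D/H$. Head $h\in[H]$ has weights $W_Q^{(h)},W_K^{(h)},W_V^{(h)}\in\mathbb R^{D\times d}$. Let $q_n,k_n,v_n$ be the $n$-th rows of $XW_Q^{(h)},XW_K^{(h)},XW_V^{(h)}$. At position $n$ the head outputs
$$
\frac{\sum_{m\in J_n}e^{s_{nm}}v_m}{\sum_{m\in J_n}e^{s_{nm}}},
\qquad s_{nm}=\frac{\langle q_n,k_m\rangle}{\sqrt d}.
$$
Here $J_n=[N]$ without a mask and $J_n=[n]$ with a causal mask. The heads are concatenated and, optionally, multiplied by an output matrix $W_O$.

**Definition 2 (Polynomial Filters).** Fix $A\in\mathbb R^{N\times N}$ and a feature dimension $d<N$. The filter bank of order $k$ is the map
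$$
X\longmapsto[X,AX,\dots,A^{k-1}X],\qquad X\in\mathbb R^{N\times d}.
$$

For this task we use the model of [1]. The input is $\widehat X=[X,I_N]$, and attention is *linear*: there is no softmax, scaling, mask or output matrix. An MHA head of query/key width $r$ and value width $w$ outputs
$$
(\widehat XW_Q)(\widehat XW_K)^\top(\widehat XW_V),
\qquad W_Q,W_K\in\mathbb R^{(N+d)\times r},\quad W_V\in\mathbb R^{(N+d)\times w}.
$$
It has $(N+d)(2r+w)$ parameters, which may depend on $A$ but not on $X$. A layer *computes the bank* if a fixed list of its output columns equals the bank for every $X$. Any other columns are padding.

A lower bound needs a condition on $A$, since one head suffices for $A=I$. Call $A$ *nondegenerate* if it is invertible and
$$
\operatorname{rank}(A^i-\beta I)\ge2\qquad\text{for all }1\le i<k,\ \beta\in\mathbb R.
$$

The adjacency matrix $C$ of the directed $N$-cycle is nondegenerate when $N\ge\max(k,3)$. Indeed, $C^i-\beta I$ has no zero row or column, so rank one would force all its entries to be nonzero. But each row has at most two nonzero entries. Our lower bounds therefore apply to any architecture that can represent all filter banks, as in [1, Theorem 3]. Appendix B treats the fixed-graph hypothesis used in the original proof.

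## 4 Interleaved Head Attention

**Definition 3 (IHA [1]).** In addition to the MHA weights, an IHA layer has tensors $\alpha^Q,\alpha^K,\alpha^V\in\mathbb R^{H\times H\times P}$ and a matrix $R\in\mathbb R^{H\times HP}$. Pseudo-head $p$ of head $h$ has query matrix
$$
\widetilde Q_{h,p}=\sum_{g=1}^H\alpha^Q_{g,h,p}\,XW_Q^{(g)},
$$
and its keys $\widetilde K_{h,p}$ and values $\widetilde V_{h,p}$ are formed in the same way. The $n$-th rows of these matrices belong to the virtual token $(n,p)$. Each head applies ordinary attention to its $NP$ virtual tokens. If $Y_{h,p}$ collects the outputs at $(1,p),\dots,(N,p)$, then output head $h$ is
$$
O_h=\sum_{g,p}R_{h,(g-1)P+p}\,Y_{g,p}.
$$
These are combined as in MHA.

We always choose $R$ so that $O_h=Y_{h,P}$. This choice is also available with the per-head collapse of [1, Algorithm 1]. The token $(n,P)$ sees exactly the tokens in $J_n\times[P]$. This holds without a mask, with a causal mask on the original positions, and with a causal mask on the interleaved order $(1,1),\dots,(1,P),(2,1),\dots$. As in the theory of [1], no rotary encoding is applied.

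### 4.1 The Superset Property

Fix $N,H,d\ge1$. Let $\mathcal M$ and $\mathcal P_P$ be the classes of functions computed by MHA and by IHA with $P$ pseudo-heads. Let $T$ be the number of MHA parameters.

**Theorem 1 (Superset Property; [1, Theorem 2]).** *An IHA layer has $T+4H^2P$ parameters. For all $P\ge1$ we have $\mathcal M\subseteq\mathcal P_P$, and for all $P\ge2$ we have $\mathcal M\subsetneq\mathcal P_P$.*

**Proof.** Each of $\alpha^Q,\alpha^K,\alpha^V,R$ has $H^2P$ entries, which gives the count.

Take any MHA weights. In all three tensors set $\alpha_{h,h,P}=1$ and $\alpha_{h,h,p}=\lambda$ for $p<P$, with all other entries zero. The query at $(n,P)$ is $q_n$. For each $m\in J_n$, it sees the pair $(k_m,v_m)$ once and the pair $(\lambda k_m,\lambda v_m)$ another $P-1$ times. The head therefore outputs
$$
\frac{\sum_{m\in J_n}\big(e^{s_{nm}}+(P-1)\lambda e^{\lambda s_{nm}}\big)v_m}
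{\sum_{m\in J_n}\big(e^{s_{nm}}+(P-1)e^{\lambda s_{nm}}\big)}.\tag{1}
$$

*Inclusion.* At $\lambda=1$, a factor $P$ cancels and (1) is the MHA output.

*Strictness.* Let every token equal $te_1$. Any MHA head then averages identical values, so every MHA layer is linear in $t$. Now take $\lambda=0$, all projections equal to $[I_d;0]$, and $W_O=I$. The first coordinate of (1) is
$$
\frac{t}{1+(P-1)e^{-t^2/\sqrt d}}.
$$
For $P\ge2$ the denominator strictly decreases on $t>0$, so this is not linear in $t$. ∎

The proof needs only arbitrarily small $t$. It therefore also covers inputs of bounded Frobenius norm, as in [1, Appendix B.1].

### 4.2 Representing Polynomial Filters

We next measure the saving on the filter task.

**Theorem 2 (Polynomial Filters; [1, Theorems 1 and 3]).**

**(a)** *For every $A$, linear MHA computes the bank with $k$ heads and*
$$
T_{\rm MHA}=2N(N+d)k+d(N+d)k
$$
*parameters. Linear IHA computes it with $H=\lceil\sqrt k\rceil$ heads and*
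$$
2N(N+d)H+d(N+d)H^2+4H^3
$$
*parameters.*

**(b)** *Let $k\ge2$ and let $A$ be nondegenerate. Every linear MHA layer that computes the bank has at least $k$ heads. The minimum number of parameters is $T_{\rm MHA}$ if the heads share a query/key width, and $T_{\rm MHA}-2(N+d)(N-d)$ if widths are unrestricted.*

**Proof.**

**Why an MHA head supplies only one power.** Suppose an output column of some head equals column $a$ of $A^iX$. Restrict to inputs $X=xe_a^\top$, with $x\in\mathbb R^N$. The equality reads
$$
(Q_0+xq^\top)(K_0+x\kappa^\top)^\top(c+bx)=A^ix
\qquad\text{for all }x.\tag{2}
$$
Here $Q_0,K_0$ are the last $N$ rows of $W_Q,W_K$, and $q^\top,\kappa^\top$ are row $a$ of $W_Q,W_K$. The vector $c$ and the scalar $b$ are the last $N$ entries and entry $a$ of the relevant column of $W_V$.

Put $S=Q_0K_0^\top$, which depends only on the head. The constant and linear terms of (2) give
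$$
Sc=0,\qquad A^i=bS+\beta I+uc^\top,
\qquad\text{where }\beta=q^\top K_0^\top c,\quad u=Q_0\kappa.\tag{3}
$$

Suppose $i\ge1$. Nondegeneracy forces $b\ne0$. Substituting $x=-c/b$ in (2) gives $A^ic=0$, so $c=0$. Now (3) says $A^i=bS$. Hence $S$ is invertible, and the head has width $r\ge N$.

Suppose the same head supplies a column of $A^jX$, with $0\le j<k$ and value coefficients $b',c'$. Applying (3) to that column gives $Sc'=0$, so $c'=0$ and $A^j=b'S$. Then $A^{|i-j|}$ is scalar, which forces $j=i$.

**Why MHA needs $k$ heads.** We have shown that different powers use disjoint sets of heads. So there are at least $k$ heads, and each of the powers $1,\dots,k-1$ has a head with $r\ge N$. The layer has
$$
(N+d)\Big(2\sum_hr_h+\sum_hw_h\Big)
$$
parameters, and $\sum_hw_h\ge kd$.

With a shared width, $\sum_hr_h\ge kN$. With unrestricted widths, note that a head's output has rank at most $r_h$, while $X$ can have rank $d$. The heads supplying $X$ thus have total width at least $d$, so $\sum_hr_h\ge(k-1)N+d$. These are the two lower bounds in (b).

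**Why these bounds are attained.** The head with $W_Q=[0;A^i]$, $W_K=[0;I_N]$ and $W_V=[I_d;0]$ outputs $A^iX$. Taking $0\le i<k$ uses $T_{\rm MHA}$ parameters. For unrestricted widths, replace the head for $i=0$ by
$$
W_Q=[I_d;0],\qquad W_K=W_V=[0;E],\tag{4}
$$
where $E\in\mathbb R^{N\times d}$ has orthonormal columns. This head has $r=w=d$ and outputs $XE^\top E=X$.

**Why $\lceil\sqrt k\rceil$ IHA heads suffice.** We use the construction of [1]. Let $P=H$, and for $g\in[H]$ set
$$
W_Q^{(g)}=[0;A^{(g-1)H}],\qquad
W_K^{(g)}=[0;(A^{g-1})^\top],\qquad
W_V^{(g)}=[L_g;0].
$$
Here $L_g\in\mathbb R^{d\times dH}$ has $I_d$ in block $g$ and zeros elsewhere. Let $\alpha^Q_{g,h,p}=\mathbf 1[g=h]$ and $\alpha^K_{g,h,p}=\alpha^V_{g,h,p}=\mathbf 1[g=p]$. Then
$$
O_h=\sum_{p=1}^H\widetilde Q_{h,P}\widetilde K_{h,p}^\top\widetilde V_{h,p}
=\sum_{p=1}^HA^{(h-1)H+p-1}XL_p
=\big[A^{(h-1)H}X,\dots,A^{hH-1}X\big].
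$$
Together the heads list the first $H^2\ge k$ powers. Queries and keys use $2N(N+d)H$ parameters, values use $d(N+d)H^2$, and the mixing tensors and $R$ use $4H^3$. ∎

### 4.3 Representing CPM-3

The remaining IHA construction of [1] is a special case of the last one. Given natural numbers $x_1,\dots,x_n$ and fixed positive integers $G,M$, Count Permutation Match-3 (CPM-3) asks at each position $i$ for the number of pairs $(j_1,j_2)\in[n]^2$ with
$$
x_i+Gx_{j_1}+x_{j_2}\equiv0\pmod M.
$$
We keep the conventions of [1, Appendix B.3]. The length is $n=N_{\max}$, the input is $[x,I_n]$, and hard attention averages over the keys of maximum score. The MLP activation is $\psi(z)=\mathrm{ReLU}(1-(z\bmod M))$.

**Corollary 3 (CPM-3; the IHA bound of [1, Theorem 4]).** *For $n\ge2$, one IHA layer with $\lceil\sqrt n\rceil$ heads, followed by an MLP, computes CPM-3 with at most $n^3+37n^{5/2}$ parameters.*

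**Proof.** Use the IHA weights above with $A=C$, $d=1$ and $k=N=n$. Each score row has exactly $H$ ones and is otherwise zero. Hard attention is therefore linear attention divided by $H$, and we multiply the values by $H$ to compensate. The first $n$ outputs $z_0,\dots,z_{n-1}$ at position $i$ then list all tokens, with $z_0=x_i$. The answer is $\sum_{s,t}\psi(z_0+Gz_s+z_t)$.

This MLP has $H^2n^2+n^2\le n^3+4n^{5/2}$ weights, since $H\le\sqrt n+1$. As $H\le2\sqrt n$ and $n\ge2$, the attention layer has
$$
2n(n+1)H+(n+1)H^2+4H^3\le(8+6+16)\,n^{5/2}
$$
parameters. ∎

## 5 Conclusion

The superset property follows from formula (1) at $\lambda=1$ and $\lambda=0$. The lower bounds for polynomial filters follow from the single-column identity (2).

**Limitations.** As in [1], the filter lower bound concerns exact computation by linear attention without an output matrix. The MHA figure for CPM-3 in [1] describes one particular construction, and we make no claim about MHA on that task.

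# Appendix

The proofs above do not depend on this appendix.

## A Relation to the Original Proofs

**Superset property.** The example in [1, Appendix B.1] uses queries $\pm Q$, keys $\pm K$ and values $V,V$. On repeated tokens all its virtual values coincide. Its output is then linear, so the test does not separate it from MHA. Negating the second value would repair the case $P=2$ and give the $\tanh$ behaviour mentioned in that paper's sketch.

The reduction from $P>2$ treats zeroed pseudo-heads as absent, although they remain in the softmax denominator. Formula (1) shows that this leftover term is enough by itself to prove strictness.

**Polynomial filters.** The argument in [1, Appendix B.2] treats the score matrix as fixed while $X$ varies. It concludes that the positional rows of $W_V$ vanish and that every head needs width $N$. The head (4) contradicts both conclusions. Thus $T_{\rm MHA}$ is correct as the size of the construction and as the minimum for a shared width, but not as the unrestricted minimum. In both settings the minimum is $\Theta(kN^2)$, as claimed in [1].

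## B The Hypothesis on the Graph

The proof in [1] assumes that $A$ is invertible and that the bank has rank $kd$ for some $X$. We check that $k$ heads are necessary under this hypothesis too. Let $k\ge2$, so that $N\ge2$.

If $d\ge2$, then $(A^i-\beta I)X$ has rank $d$ for $1\le i<k$. So $A$ is nondegenerate and Theorem 2 applies.

If $d=1$, then $x,Ax,\dots,A^{k-1}x$ are independent for some $x$. In particular, no two of these powers of $A$ are proportional. The argument after (3) therefore still shows that a head supplying a column with $b\ne0$ supplies only one power and has width at least $N$.

For $1\le i\le k-2$, the vectors $(A^i-\beta I)x$ and $(A^i-\beta I)Ax$ are independent, which forces $b\ne0$. It remains to exclude a head that supplies both $x$ and $A^{k-1}x$, with $b=0$ in both columns. For the first column, (3) gives $(1-\beta)I=uc^\top$, so $\beta=1$ and $uc^\top=0$. Since $\beta\ne0$ we have $c\ne0$, and hence $u=0$. Because $d=1$, the second column has the same $u$. So $A^{k-1}$ is scalar, a contradiction.

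Thus $k$ heads are necessary. For $k\ge3$ some head has width at least $N$, so the shared-width bound $T_{\rm MHA}$ also holds. For $d=1$ and $k=2$, that parameter bound can fail under this weaker hypothesis. If $A=I+\mathbf 1\mathbf 1^\top$, then queries $[x,\mathbf 1]$, keys $[e_1,x]$ and values $\mathbf 1$ produce $Ax$ with width two.
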